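\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\slack}{sl}

\begin{document}

\title{Tight Lower Bounds on Descent Methods for Tropical Linearly Factorized Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tropical linearly factorized programming minimizes a tropical product of linear forms, divided by a monomial, over a tropical polyhedron.
Nishida gave a descent method that moves along $0/1$ vectors, together with a simplex-like version for non-degenerate problems.
On integer instances with $n$ variables, coefficients bounded by $M$, and degree $D$, it finds a local optimum in $O(nMD)$ iterations.

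We show that this bound is optimal up to a constant factor.
If each of $n,M,D$ is at least polylogarithmic in the others, there are a non-degenerate instance and an initial point from which every pivot rule needs $\Omega(nMD)$ iterations.
If degenerate instances are allowed, the same bound holds for all $D\ge2$ and all $n$ above a constant multiple of $\log(MD)$, even when the $0/1$ directions and the step sizes are arbitrary.
For $D=1$, in contrast, $n-1$ such moves suffice.
For arbitrary $0/1$ directions and step sizes on non-degenerate instances, we obtain $\Omega(nM)$ with logarithmic degree.
\end{abstract}

\section{Introduction}

In the tropical semiring $\mathbb{R}_{\max}=\mathbb{R}\cup\{-\infty\}$, one adds by $a\oplus b=\max(a,b)$ and multiplies by $a\otimes b=a+b$.
Linear programs over this semiring can be solved by bisection~\cite{BA} or by a tropical simplex method~\cite{ABGJ15}.
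Nishida~\cite{N} extended them to tropical linearly factorized programming (TLFacP), which reads in conventional notation
\begin{alignat*}{2}
&\text{minimize}&\qquad& f(x)=\sum_{i=1}^p\mu_i^+\max_j(c_{i,j}+x_j)-\sum_{j=1}^n\mu_j^-x_j,\\
&\text{subject to}&&\max_j(a^+_{i,j}+x_j)\ge\max_j(a^-_{i,j}+x_j),\qquad i=1,\dots,m.
\end{alignat*}
The matrices $A^\pm=(a^\pm_{i,j})$ and $C=(c_{i,j})$ have entries in $\mathbb{R}_{\max}$.
The vectors $\mu^\pm$ consist of nonnegative integers and have the same sum $D$, called the degree.

Global minimization is NP-hard, so the algorithm of~\cite{N} seeks a local optimum.
It repeatedly replaces $x$ by $x+\delta\chi_J$, where $\chi_J$ is the indicator vector of a set of variables.
On non-degenerate problems, $J$ is found by deleting one edge of a spanning tree, which we call a pivot.
If the finite entries are integers of absolute value at most $M$, then at most $(4n-2)MD$ pivots are made.
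The proof uses only the range of $f$ and the fact that each pivot gains at least one.
One might therefore expect a good pivot rule, or longer steps, to do much better.
Indeed, $f$ is L-convex, and in the absence of constraints the scaling method~\cite{Murota} minimizes it by polynomially many moves of the same form.

\subsection{Our Results}

We determine the worst-case number of iterations up to a constant factor.
Throughout, $\kappa$ is a sufficiently large absolute constant and logarithms are binary.

Our main result, Theorem~\ref{thm:main}, concerns the simplex-like method.
Suppose that $n\ge\kappa\log(MD)$, $D\ge\kappa\log(nM)$, and $M\ge\kappa\log^{21}D$.
Then there are a non-degenerate instance and an initial point such that \emph{every} sequence of pivots leading to a local optimum has length at least $nMD/\kappa$.
Thus the best and the worst pivot rules both have worst-case complexity $\Theta(nMD)$ in this range, and not even a logarithmic factor can be saved.
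The range includes instances in which $M$ or $D$ is exponential in $n$.

We also consider methods that may choose any $J$ and any $\delta$, provided that the new point is feasible and better.
This class includes exact line search and step-size scaling.
For $D\ge2$ and $n\ge\kappa\log(MD)$, they need $\Omega(nMD)$ moves on a degenerate instance (Theorem~\ref{thm:general}).
The condition $D\ge2$ is sharp (Proposition~\ref{prop:one}).
On non-degenerate instances they still need $\Omega(nM)$ moves, already with degree $O(\log(nM))$ and a unique local optimum, when $M\ge\kappa$ and $n\ge\kappa\log M$ (Theorem~\ref{thm:long}).

These bounds are unconditional.
They apply to the stated methods from a prescribed initial point, and not to arbitrary algorithms for TLFacP.

\subsection{Related Works}

We know of no published lower bound for the methods of~\cite{N}.
In discrete local search, instances that are exponential under every pivot rule are well known~\cite{SY,MT,MS,KV,HHH}.
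The closest to ours is the Max-Cut instance of Michel and Scott~\cite{MS}, and our counter uses their recursion, in which each level runs the level below three times.
Their weights are of order $8^k$ for a sequence of length of order $3^k$.
We need total weight $O(3^k)$, so we modify the graph and make all flips gain the same constant.
Ascents with unit gains also occur in~\cite{KM,HHH}.

The factor $nM$ comes from a second gadget, the ruler, which folds an interval repeatedly.
Folding is the idea behind the extended formulations of Ben-Tal and Nemirovski~\cite{BN} and of Kaibel and Pashkovich~\cite{KP}.
Small tropical polyhedra containing a path with exponentially many bends were used against interior point methods by Allamigeon et al.~\cite{ABGJ18}.
There the method follows the central path by design, whereas we must rule out every shortcut.
We must also remove degeneracy without enlarging $M$ or creating early local optima.
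For this we use small offsets with nonzero sum on every cycle, in the spirit of the isolation technique in~\cite{Datta}.

\subsection{Organization}

Section 2 recalls the descent methods and fixes terminology.
Section 3 builds the ruler and the counter.
Section 4 combines them into a degenerate instance, where the argument is simplest.
Section 5 treats non-degenerate problems, and Section 6 concludes.

\section{Preliminaries on Descent Methods}

\subsection{Moves and Pivots}

All points in this paper have finite entries.
The feasible set $S$ is closed under entrywise maximum and under adding a constant to all entries.
The function $f$ is convex and is invariant under the latter operation.
A local optimum is a point of $S$ minimizing $f$ on a neighborhood in $S$.

Let $Q=(q_{i,j})$ consist of the rows of $C$ and of $A^+\oplus A^-$.
The bipartite graph $\mathcal G$ joins row $i$ to variable $j$ when $q_{i,j}$ is finite.
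The \emph{tangent graph} $\mathcal G(x)$ keeps the edges for which the term $q_{i,j}+x_j$ is maximal in its row.
It is the undirected version of the tangent digraph in~\cite{N}.
The problem is \emph{non-degenerate} if no square submatrix of $Q$ has a finite tropical determinant attained by two permutations.
In that case, $\mathcal G(x)$ is a forest for all $x\in S$~\cite[Proposition 5.1]{N}.

A \emph{move} passes from $x\in S$ to $x'=x+\delta\chi_J\in S$, where $\delta>0$ and $f(x')<f(x)$.
A move exists at every feasible point that is not a local optimum~\cite[Theorem 4.1]{N}.
The \emph{standard step size} is the least $\delta>0$ at which the tangent graph gains an edge.

Suppose that the problem is non-degenerate and $\mathcal G(x)$ is a spanning tree.
Delete an edge $e$, and let $J$ be the set of variables in the component containing the row of $e$.
A \emph{pivot} is a move along such a $\chi_J$ with the standard step size.
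A pivot exists unless $x$ is a local optimum~\cite[Theorem 5.4]{N}.
Strictly between $x$ and $x'$, the tangent graph equals $\mathcal G(x)-e$, so $f$ is affine on the segment.
At $x'$, it is again a spanning tree.

An \emph{$(n,M,D)$-instance} is a TLFacP that is bounded below, has degree at most $D$, and has at most $n$ variables.
Moreover, $A^+,A^-,C$ together have at most $n$ finite entries, all integers in $[-M,M]$.
An \emph{initial point} is an integer point of $S$ with a connected tangent graph.
Connectivity implies $|f(x)|\le(2n-1)MD$, and some global optimum also has a connected tangent graph~\cite[Proposition 4.3 and Section 5]{N}.
Standard steps preserve integrality.
Hence, with or without degeneracy, they lead from an initial point to a local optimum within $(4n-2)MD$ moves.

\begin{lemma}\label{lem:segment}
If $x\to x+\delta\chi_J$ is a move, then the whole segment lies in $S$, and the derivative of $f$ at $x$ in direction $\chi_J$ is negative.
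\end{lemma}

\begin{proof}
For $0\le\delta'\le\delta$, we have $x+\delta'\chi_J=x\oplus((\delta'-\delta)\otimes(x+\delta\chi_J))\in S$.
The second assertion follows from convexity.
\end{proof}

The \emph{weight} of a cycle of $\mathcal G$, or of a path between two variables, is the sum of $q_{i,j}-q_{i,j'}$ over its passages from $j$ to $j'$ through a row $i$.
Thus equating the two terms used in each row of a path \emph{forces} the difference of its end variables to equal its weight.

\begin{lemma}\label{lem:cycle}
If no cycle of $\mathcal G$ has weight zero, then the problem is non-degenerate.
\end{lemma}

\begin{proof}
The union of two distinct optimal permutations of a submatrix contains an alternating cycle.
Exchanging along it changes their values by opposite amounts, so its weight is zero.
\end{proof}

\subsection{Gates}

Our instances have a distinguished variable $x_0$, which we normalize to $0$ in the analysis.
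A move then either raises $J$ or lowers its complement.
In particular, all variables that change have the same velocity, $1$ or $-1$.

A \emph{gate} is a new variable $y$ with a constraint $y\le F_y(x)$.
Here $F_y$ is a term $x_j+h$ in an earlier variable, or the maximum or minimum of two such terms.
A minimum takes two rows and the other types take one.
The \emph{slack} of the gate is $\slack(y)=F_y(x)-y$.
A gate $y\le x_j+h$ with $|h|>M$ stands for a chain of $\lceil|h|/M\rceil$ gates with integer constants in $[-M,M]$, whose slacks add up to $x_j+h-y$.

A feasible point is \emph{tight} if all gates have slack zero.
A \emph{tie} is an equality between the two terms of some $F_y$ or of a factor of the objective function.
Linear terms of the objective are represented by $\mu^-$ or by rows of $C$ with one finite entry.
Such rows lie on no path between variables.

\section{Two Gadgets}

\subsection{The Ruler}

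Fix $\ell\ge2$ and $\eta\in\{0,1\}$, and put $T=2^{\ell+3}$ and $h_i=T/2^{i+1}$.
Thus $h_0=T/2$, $h_{\ell-1}=8$, and $h_\ell=4$.
The \emph{ruler} has inputs $u_0$ and $v_0:=x_0$.
Its $i$th block, for $1\le i\le\ell$, consists of the gates
\[
w_i\le\max(u_{i-1},v_{i-1}+\eta),\qquad u_i\le w_i-h_i,\qquad v_i\le\min(u_{i-1}+\eta,v_{i-1}).
\]
The \emph{extended ruler} has $\eta=1$ and two more rows in each block: the gate $g_i\le\max(u_{i-1},v_{i-1}-3)$ and the objective factor $\max(u_{i-1},v_{i-1}+3)$.
Write $t_i=u_i-v_i$.
The ties in block $i$ of the extended ruler occur at $t_{i-1}\in\{\pm1,\pm3\}$.
When all slacks vanish,
\begin{equation}\label{eq:fold}
t_i=\max(|t_{i-1}|,\eta)-h_i.
\end{equation}

\begin{lemma}\label{lem:ruler}
Suppose that all slacks in the ruler vanish.
\begin{enumerate}
\item There are $2^{\ell-1}$ values of $t_0$ in $(-T/2,T/2)$, called \emph{marks}, at which $t_{\ell-1}=\eta$ and near which $t_{\ell-1}$ is affine in $t_0$ with slope $\pm1$.
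\item At most one $i\in\{1,\dots,\ell\}$ satisfies $|t_{i-1}|\le3$, and none does if $|t_0|>T/2$.
\item If $t_0\notin8\mathbb Z+[-1,1]$, then $u_\ell+v_\ell-u_0-v_0$ is locally constant.
\end{enumerate}
\end{lemma}

\begin{proof}
Start from $t_{\ell-1}=\eta$ and choose $t_{i-1}=\pm(t_i+h_i)$ for $i=\ell-1,\dots,1$.
By induction, $3\le|t_{i-1}|\le h_{i-1}-3$.
Hence all choices satisfy~\eqref{eq:fold} away from its breakpoints and give different values of $t_0$. This proves the first assertion.

If $|t_{i-1}|\le3$ or $|t_{i-1}|\ge h_{i-1}-3$, then $|t_i|\ge h_i-3$.
Since $h_i-3>3$ for $i<\ell$, the second assertion follows.

Under the hypothesis of the third, induction gives $t_i\equiv\pm t_0\pmod8$ and $|t_i|>1$ for all $i<\ell$.
In each block, the maximum and the minimum therefore select different inputs.
\end{proof}

\begin{lemma}\label{lem:rulercycle}
In the extended ruler, every cycle has nonzero weight and every path from $v_0$ to $u_0$ has odd weight.
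If such a path avoids the additional rows, its weight is $\pm1$ modulo $8$.
\end{lemma}

\begin{proof}
Inspection of block $i$ gives three facts.
\begin{itemize}
\item There are four paths between $u_{i-1}$ and $v_{i-1}$, and they are internally disjoint. They force $t_{i-1}=-3,-1,1,3$, where $\pm3$ come from the additional rows.
\item Every path between $u_i$ and $v_i$ forces $t_i+h_i\in\{\pm1,\pm3\}$.
\item Two disjoint paths from $\{u_{i-1},v_{i-1}\}$ to $\{u_i,v_i\}$ force $t_i+h_i=\pm t_{i-1}$.
\end{itemize}
A cycle inside one block consists of two paths of the first kind, so its weight is nonzero.
Suppose that the first and last blocks of a cycle are $i<j$.
Each pair $\{u_r,v_r\}$ with $i\le r<j$ is a separator.
The cycle thus has a path of the second kind in block $i$, a pair of the third kind in each intermediate block, and a path of the first kind in block $j$.
Its weight differs by at most $6$ from $\pm h_i\pm\dots\pm h_{j-1}$, which is a nonzero multiple of $8$.

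Similarly, a path from $v_0$ to $u_0$ with last block $j$ forces $t_0\equiv\pm t_{j-1}\pmod8$, where $t_{j-1}$ is given by the first fact.
\end{proof}

\subsection{The Counter}

Fix $k\ge0$ and $s\in\{1,3\}$.
The \emph{counter} is a weighted graph on the vertices $(i,j)$ with $0\le i\le k$ and $0\le j\le9$, where $i$ is called the level.
For $i\ge1$, the vertex $(i,j)$ is a \emph{caller} if $j\in\{0,3,6\}$ and a \emph{waiter} if $j\in\{1,4,7\}$.
Define
\[
\omega_{i,9}=2,\qquad\omega_{i,j-1}=\omega_{i,j}+s+\beta_{i,j}\quad(0\le j\le9),
\]
where $\beta_{i,j}$ is $\omega_{i-1,-1}$ for a caller, $-2$ for a waiter, and $0$ otherwise.
The edges are as follows:
\begin{itemize}
\item an \emph{arc} from $(i,j)$ to $(i,j+1)$ of weight $\omega_{i,j}$, for $j\le8$;
\item an \emph{arc} from each caller $(i,j)$ to $(i-1,0)$ of weight $\omega_{i-1,-1}$;
\item a \emph{signal edge} between each waiter $(i,j)$ and $(i-1,9)$ of weight $2$.
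\end{itemize}
We denote the weight of an edge $ab$ by $\omega(ab)$, regardless of orientation.
Put $\phi_{(k,0)}=\omega_{k,-1}$, $\phi_{(k,9)}=2$, and $\phi_a=0$ for all other vertices.
We have $\omega_{0,-1}=10s+2$, $\omega_{i,-1}=3\omega_{i-1,-1}+10s-4$, and $3\le\omega_{i,j}\le\omega_{i,-1}$ for $j\le8$.
Therefore
\[
W:=\sum_{ab}\omega(ab)+\sum_a\phi_a=O(3^k).
\]

Give each vertex a spin, initially $\sigma_{i,j}=(-1)^{k-i+j}$.
Let $L_{-1}$ be the empty word, and define
\[
L_i=(i,0)\,L_{i-1}\,(i,1)(i,2)(i,3)\,L_{i-1}\,(i,4)(i,5)(i,6)\,L_{i-1}\,(i,7)(i,8)(i,9).
\]
A \emph{state} is a spin vector obtained by flipping the vertices in a prefix of $L_k$, one at a time.
Its \emph{next vertex} is the following letter, which exists except in the last state.
The vertex $o:=(0,0)$ is flipped $3^k$ times.
The \emph{gain} of a vertex $a$ is
\[
\gamma_a(\sigma)=\sigma_a\Bigl(\phi_a+\sum_b\omega(ab)\sigma_b\Bigr).
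\]

\begin{lemma}\label{lem:counter}
Every state has the following properties.
\begin{enumerate}
\item The next vertex has gain $s$, and all other vertices have gain at most $-1$.
\item The vertex just flipped has the same spin as the next vertex.
\item The spin of the next vertex is opposite to those of the heads of its outgoing arcs, and agrees with that of at most one signal neighbor.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<k$, let $\sigma_{i,-1}$ and $\sigma_{i,10}$ be the sums of the spins of the three callers and of the three waiters of level $i+1$, respectively.
Each triple starts with alternating spins and is flipped in cyclic order.
Hence its sum is $\pm1$, changes sign at each flip in the triple, and then equals the new spin of the flipped vertex.
Put $\sigma_{k,-1}=\sigma_{k,10}=1$.

For $i<k$, each copy of $L_i$ comes directly after a caller and directly before a waiter.
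Thus $\sigma_{i,-1},\sigma_{i,0},\dots,\sigma_{i,10}$ initially alternate, and they change sign in rounds from left to right.
For $i=k$ there is one round, whose first change has already occurred and whose last change is omitted.
Two consequences follow.
A caller $(i,j)$ about to be flipped is opposite to $(i-1,0)$, and a waiter $(i,j)$ about to be flipped agrees with $(i-1,9)$.
Also, when $(i,9)$ with $i<k$ is about to be flipped, it is opposite to $\sigma_{i,10}$ and so agrees with exactly one signal neighbor.
This proves Properties 2 and 3.

The gain of $a=(i,j)$ is $\sigma_a(\omega_{i,j-1}\sigma_{i,j-1}+\omega_{i,j}\sigma_{i,j+1})$ plus a term $\pm\beta_{i,j}$ from its edge to level $i-1$, if any.
This term is $-\beta_{i,j}$ when $a$ is next.
We distinguish three periods.

Between the change of $\sigma_{i,j-1}$ and the flip of $a$, the first part equals $s+\beta_{i,j}$.
The gain is therefore $s$ when $a$ is next.
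This period contains other states only if $a$ is a waiter.
In those states $(i-1,9)$ has not yet been flipped, and the gain is $s-4\le-1$.

Between the flip of $a$ and the change of $\sigma_{i,j+1}$, the gain starts at $-s$.
This period contains other states only if $a$ is a caller.
In those states $(i-1,0)$ has been flipped once, and the gain is $-s-2\beta_{i,j}$.

At all other times, the gain is at most $-\omega_{i,j-1}-\omega_{i,j}+|\beta_{i,j}|$.
This equals $-2\omega_{i,j}-s$ if $a$ is not a waiter, and is at most $-4$ if it is.
\end{proof}

We represent the spins $-1$ and $1$ by the ends $0$ and $2T$ of an interval, and consider
\[
G_0(z)=\sum_a\phi_az_a-\sum_{ab}\omega(ab)|z_a-z_b|.
\]
Let $Y$ be a nonempty set of vertices with a common spin $\tau$ in the state $\sigma$.
Move its coordinates with velocity $-\tau$, so that they recede from the other vertices of spin $\tau$ and approach those of spin $-\tau$.
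Then $G_0$ changes at the rate
\[
R(Y,\sigma)=2\sum_{ab\subset Y}\omega(ab)-\sum_{a\in Y}\gamma_a(\sigma).
\]
This rate is $-s$ if $Y$ consists of the next vertex.

\begin{corollary}\label{cor:rate}
Let $Y$ and $\tau$ be as above.
\begin{enumerate}
\item Suppose that $s=1$ or that $Y$ is connected. If $R(Y,\sigma)<0$, then $Y$ consists of the next vertex.
\item Suppose that the next vertex $a$ is not in $Y$. Of $\sigma$ and the following state, let $\hat\sigma$ be the one in which $a$ has spin $-\tau$. Then $R(Y,\hat\sigma)\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $Y$ omits the next vertex, then $R\ge1$ by Lemma~\ref{lem:counter}.
If $Y$ contains it and another vertex, then $R\ge1-s$, and $R\ge5-s$ when $Y$ is connected.
For the second assertion, the next vertex of $\hat\sigma$, if any, has spin $-\tau$ by Property 2, so it is not in $Y$.
\end{proof}

\section{Lower Bound for Arbitrary Moves}

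We now attach the ruler to $z_o$.
The counter carries $z_o$ across the ruler $3^k$ times, and a descent must stop at every mark.

\begin{theorem}\label{thm:general}
Let $M\ge1$, $D\ge2$, and $n\ge\kappa\log(MD)$ be integers.
There are an $(n,M,D)$-instance, possibly degenerate, and an initial point from which every sequence of moves to a local optimum has length at least $nMD/\kappa$.
\end{theorem}

\begin{proof}
Take the counter with $s=1$ and the ruler with $\eta=0$.
Introduce a gate $\bar z\le x_0+2T$, a variable $z_a$ with $x_0\le z_a\le\bar z$ for each vertex, a gate $y_{ab}\le\max(z_a,z_b)$ for each edge, and the gate $u_0\le z_o-T$.
Let
\[
f=\sum_a\phi_a(z_a-x_0)+\sum_{ab}\omega(ab)(z_a+z_b-2y_{ab})+(W+3)(x_0-\bar z)+(z_o+x_0-u_\ell-v_\ell).
\]
The last bracket telescopes to a constant plus the sum of the slacks of $u_0$ and of the ruler.
Hence, up to a constant,
\begin{equation}\label{eq:f0}
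f=G_0(z)+\sum_y\lambda_y\slack(y),
\end{equation}
where $\lambda_y\ge1$ for all gates and $\lambda_y=W+3$ in the chain of $\bar z$.
In particular, $f$ is bounded below.

Let $\Gamma$ be the curve of tight points that starts at the first state and moves the variables $z_a$ from end to end, one at a time, in the order $L_k$.
Its first point is an initial point.
Since $f$ decreases at rate $1$ along $\Gamma$, only its last point can be a local optimum.

We claim that a move from $x\in\Gamma$ starts forward along $\Gamma$.
By Lemma~\ref{lem:segment}, the derivative of $f$ is negative and the derivatives of the slacks are nonnegative integers.
The derivative of $G_0$ is at least $-W$, so $\bar z$ stays fixed by~\eqref{eq:f0}.
Hence the moving counter variables that lie at an end all lie at the same end.
Call their set $Y$.
If $x$ represents a state, Corollary~\ref{cor:rate}(1) shows that $G_0$ decreases only if $Y$ consists of the next vertex.
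Otherwise, one variable $z_a$ lies strictly between the ends, and the terms containing it are locally affine.
It contributes $-1$, $0$, or $1$ to the derivative as it advances, rests, or retreats.
A nonempty $Y$ contributes at least $1$ by Corollary~\ref{cor:rate}(2).
In both cases, $G_0$ decreases only if $z$ follows $\Gamma$, and then at rate $1$.
By~\eqref{eq:f0}, no slack can increase. This proves the claim.

The curve bends only at states and at points where $z_o$ is moving and some $t_{i-1}$ vanishes.
Continuing straight past a state violates a bound on $z_a$.
When $t_{i-1}$ approaches zero, $J$ contains the smaller of $u_{i-1},v_{i-1}$ and also $v_i$, but not the larger input.
Continuing straight then violates the gate $v_i$.
By Lemma~\ref{lem:segment}, all iterates lie on $\Gamma$ and none of these points is skipped.
Lemma~\ref{lem:ruler}(1) gives at least $3^k2^{\ell-1}=3^kT/16$ moves.

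The instance has degree $O(3^k)$ and $O(k+\ell+T/M)$ variables and finite entries.
Choose $k$ and $\ell$ maximal with $3^k\le cD$ and $T\le cnM$, where $c$ is a small absolute constant.
For large $\kappa$, this is an $(n,M,D)$-instance with the required number of moves.

It remains to treat $2\le D<1/c$.
Keep only $x_0,\bar z,z_o,u_0$ and the ruler, and take the objective $2x_0-u_\ell-v_\ell$ of degree $2$.
Up to a constant, this is $-z_o$ plus the slacks of $u_0$ and of the ruler.
A move from a tight point must raise $z_o$ without increasing these slacks.
It lowers no variable, so the chain of $\bar z$ also stays tight.
Starting from $z_o=0$, the preceding argument gives $T/16=\Omega(nM)$ moves.
\end{proof}

Degree one behaves differently, because a descent can be replaced by a tropical segment.

\begin{proposition}\label{prop:one}
From every initial point of an $(n,M,1)$-instance, some sequence of at most $n-1$ moves reaches a local optimum.
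\end{proposition}

\begin{proof}
We may assume $f(x)=\max_j(c_j+x_j)-x_a$.
Follow standard steps from $x$ to a local optimum $x+\xi$, without normalizing.
Each step raises $x_a$ and leaves the maximum unchanged.
Thus $0\le\xi_j\le\xi_a$ for all $j$.
The points $x\oplus((t-\xi_a)\otimes(x+\xi))$ for $0\le t\le\xi_a$ form a feasible path from $x$ to $x+\xi$, on which the objective is $f(x)-t$.
Its directions are the indicator vectors of the sets $\{j:\xi_j\ge\xi_a-t\}$ for $t<\xi_a$.
These sets are nested, nonempty, and proper, so there are at most $n-1$ of them.
\end{proof}

\section{Non-degenerate Problems}

\subsection{Construction}

Take the counter with $s=3$ and the extended ruler.
Put
\[
N=10(k+1),\quad q=\lfloor\log(k+1)\rfloor,\quad P=8N^2,\quad B=2^{18q+19}P,\quad\Delta=24NB.
\]
Then $\Delta=O((k+1)^{21})$.
We assume $M\ge\Delta$ and $T>8\Delta$.
Number the vertices from $1$ to $N$ by $\rho(i,j)=10(k-i)+j+1$.
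This number increases along arcs and differs by at most $18$ across signal edges.
We keep the gates $\bar z\le x_0+2T$ and $u_0\le z_o-T$, and impose the nested \emph{bounds}
\[
x_0+\rho(a)(B+2)\le z_a\le\bar z-\rho(a)(B+4N).
\]

Next, replace the edges of the counter by \emph{links} $e$, each with a coefficient $\omega_e$ and an offset $\theta_e$.
An arc $ab$ gives one link with $\omega_e=\omega(ab)$ and $\theta_e=\epsilon_e$.
A signal edge gives two links with $\omega_e=1$, one with $\theta_e=20B+\epsilon_e$ and one with $\theta_e=-20B+\epsilon_e$.
To define $\epsilon_e$, assign each link to the larger level $i$ of its ends, and number the links of that level by distinct $r\in\{0,\dots,17\}$.
With $\nu$ denoting the $2$-adic valuation, let
\[
\epsilon_e=2^{18(q-\nu(i+1))+r}P\le B/4.
\]
A link $e$ with ends $a,b$ has the gate $y_e\le\max(z_a,z_b+\theta_e)$.
The objective function is
\begin{align*}
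f={}&\sum_a\phi_a(z_a-x_0)+\sum_{e=ab}\omega_e(z_a+z_b-2y_e)+(W+3)(x_0-\bar z)\\
&+3(z_o+x_0-u_\ell-v_\ell)+\sum_{i=1}^\ell\bigl(\max(u_{i-1},v_{i-1}+3)-g_i\bigr).
\end{align*}
Telescoping as before, we obtain, up to a constant,
\begin{equation}\label{eq:f1}
f=G(z)+\sum_{i=1}^\ell\psi(t_{i-1})+\sum_y\lambda_y\slack(y),
\end{equation}
where
\begin{align*}
G(z)&=\sum_a\phi_az_a-\sum_{e=ab}\omega_e|z_a-z_b-\theta_e|,\\
\psi(t)&=3\bigl(t-\max(t,1)-\min(t+1,0)\bigr)+\max(t,3)-\max(t,-3).
\end{align*}
The function $\psi$ has breakpoints $-3,-1,1,3$ and slopes $0,-1,2,-1,0$.
The coefficient $\lambda_y$ is $W+3$ in the chain of $\bar z$, is $2\omega_e$ for $y_e$, is $1$ for $g_i$, and is $3$ for all other gates.
Again $f$ is bounded below.

\begin{proposition}\label{prop:nondeg}
This instance is non-degenerate.
\end{proposition}

\begin{proof}
We apply Lemma~\ref{lem:cycle}.
The ruler, together with the chain of $u_0$, meets the rest of $\mathcal G$ only in $z_o$ and $x_0$.
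Cycles inside it are covered by Lemma~\ref{lem:rulercycle}.
A cycle using both parts consists of two paths between $z_o$ and $x_0$.
The one through the ruler has odd weight and the other has even weight.

Now consider a cycle outside the ruler.
If it uses the chain of $\bar z$, that chain contributes $\pm2T$, while the other rows contribute at most $25NB<2T$ in absolute value.

Suppose that it avoids the chain but meets $x_0$ or $\bar z$.
A passage through $x_0$ contributes $2(\rho(a)-\rho(b))$ modulo $P$, with $a\ne b$.
A passage through $\bar z$ contributes $4N(\rho(a')-\rho(b'))$ modulo $P$, with $a'\ne b'$.
Links contribute multiples of $P$.
The sum of the one or two displayed contributions is nonzero and has absolute value less than $P$.

Finally, suppose that the cycle uses only links.
The levels of consecutive links differ by at most one, so the levels used form an interval.
Exactly one level $i$ in this interval maximizes $\nu(i+1)$.
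Hence exactly one link of the cycle minimizes $\nu(\theta_e/P)=\nu(\epsilon_e/P)$, and the weight is nonzero.
\end{proof}

\subsection{Lower Bound for All Pivot Rules}

We first locate the counter variables at a tight point whose tangent graph is a spanning tree.
If the ruler has no tie, each of its gates is joined to only one earlier variable, so the ruler does not connect $z_o$ to $x_0$.
The variables $y_e$ are leaves.
Following the tree from $z_a$ to $x_0$ therefore gives the next property.
\begin{itemize}
\item[$(*)$] Each $z_a$ is joined by a possibly empty sequence of tied links either to a variable at one of its bounds, or to $z_o$. In the latter case, the ruler has a tie.
\end{itemize}
Since $|\theta_e|\le21B$, in the first case $z_a$ is within $\Delta$ of $0$ or $2T$.
In the second case, Lemma~\ref{lem:ruler}(2) gives $|z_o-T|\le T/2$ and $|z_a-T|\le T/2+\Delta$.

For a state $\sigma$, we say that such a point has
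\begin{itemize}
\item \emph{type} $\mathrm A(\sigma)$ if $|z_a-(1+\sigma_a)T|\le\Delta$ for all $a$;
\item \emph{type} $\mathrm B(\sigma)$ if the same holds for all $a\ne o$, the next vertex is $o$, and $|z_o-T|\le T/2$.
\end{itemize}
In type A, the ruler has no tie and all terms $\psi(t_{i-1})$ are locally constant.
In type B, the variable $z_o$ is neither at a bound nor on a tied link, so the ruler has a tie by $(*)$.
There, advancing $z_o$ toward its new end decreases $G$ at rate exactly $3$.
At any tight point, at most one term $\psi(t_{i-1})$ fails to be locally constant, by Lemma~\ref{lem:ruler}(2).
Thus the sum of these terms changes at rate at most $2$ along any $\chi_J$.

\begin{lemma}\label{lem:tight}
A pivot from a point of type A or B passes only through tight points.
\end{lemma}

\begin{proof}
The tangent graph is constant inside the segment, so it suffices to show that no slack increases at the start.
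Suppose that $\slack(y)$ increases.
If $y$ is in the chain of $\bar z$, then $f$ has slope at least $(W+3)-W-2>0$, which is impossible.

Otherwise, note that $y\notin J$, while another maximal term in a row of this gate belongs to $J$.
Hence the deleted edge joins that row to $y$.
If $y$ is some $y_e$ or $g_i$, it is a leaf, and the pivot only lowers $y$.
This increases $f$, so we may assume $\lambda_y=3$.

In that row, the maximal terms other than $y$ move together, and in every other row all maximal terms do.
If $F_y$ is a tied minimum, both of its terms rise because $F_y$ rises.
Consequently all ties persist, and all attained bounds remain attained.
In type A, property $(*)$ shows that $z$ stays fixed.
In type B, only $z_o$ can change among the counter variables, and the tie in the ruler keeps the one exceptional term $\psi(t_{i-1})$ constant.
In both cases, \eqref{eq:f1} gives a slope of at least $3-3=0$, a contradiction.
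\end{proof}

\begin{lemma}\label{lem:order}
Let $\sigma'$ be the state following $\sigma$, if there is one.
A pivot from type $\mathrm A(\sigma)$ or $\mathrm B(\sigma)$ ends in type $\mathrm A(\sigma)$, $\mathrm B(\sigma)$, or $\mathrm A(\sigma')$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tight}, property $(*)$ holds at both ends of the pivot, and the set $Y$ of moving counter variables is nonempty.
After the edge is deleted, $Y$ lies in the subtree containing neither $x_0$ nor $\bar z$.
A path in this subtree between counter variables can use only links.
Thus $Y$ is connected by tied links.

Suppose first that the type is B and $o\in Y$. Then $Y=\{o\}$.
Retreating increases $f$ at rate at least $3-2$, so $z_o$ advances.
By $(*)$, the new type is $\mathrm B(\sigma)$ or $\mathrm A(\sigma')$.

In all other cases, the members of $Y$ lie within $\Delta$ of the same end.
If they still do after the pivot, the type is unchanged.
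If not, $(*)$ shows that they travel inward by at least $T/2-2\Delta$.
Consider the part of the pivot where the distance traveled lies in $(2\Delta,T/2-2\Delta)$.
There, every member of $Y$ is more than $\Delta$ away from every other counter variable and has passed none of those it was approaching.
The offsets therefore do not affect the derivative of $G$.
Moreover, $z_o$ is fixed or satisfies $|z_o-T|>T/2$, so the terms $\psi(t_{i-1})$ are constant.

The slope of $f$, which is the same throughout the pivot, thus equals $R(Y,\sigma)$ in type A and $R(Y,\hat\sigma)$ in type B.
Corollary~\ref{cor:rate} excludes type B and shows that $Y$ consists of the next vertex $a$.
By $(*)$, either $z_a$ stops within $\Delta$ of the opposite end, or the ruler has a tie at the new point, which requires $a=o$.
These are the types $\mathrm A(\sigma')$ and $\mathrm B(\sigma)$.
\end{proof}

\begin{lemma}\label{lem:live}
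A point of type A or B is not a local optimum unless it has type $\mathrm A(\sigma)$ for the last state $\sigma$.
\end{lemma}

\begin{proof}
We vary one counter variable while keeping all slacks zero.
In type B, advancing $z_o$ decreases $f$ at rate at least $3-2$.
In type A, it suffices to decrease $G$.

Suppose that some link is tied.
Its ends cannot both be at bounds, because the tangent graph would then contain a cycle.
Let $z_a$ be an end that is not at a bound.
As a function of $z_a$, the function $G$ is concave and has a breakpoint at the current value.
It therefore decreases in one of the two directions.

If no link is tied, all counter variables are at bounds by $(*)$.
Move the next vertex $a$ inward, and compare the derivative of $G$ with $R(\{a\},\sigma)=-3$.
Neighbors of opposite spin contribute the same amount to both.
By Lemma~\ref{lem:counter}(3), the remaining neighbors are tails of arcs into $a$, and at most one signal neighbor.
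A tail $b$ has $\rho(b)<\rho(a)$, so $z_b$ is closer to the end than $z_a$ by more than $B>\epsilon_e$.
Its contribution is also unchanged.
For a signal neighbor $b$, we have $|z_a-z_b|\le18(B+4N)<19B$.
Its two links then cancel and contribute $0$ instead of $-2$.
The derivative is thus at most $-3+2<0$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $n,M,D\ge2$ be integers with
\[
n\ge\kappa\log(MD),\qquad D\ge\kappa\log(nM),\qquad M\ge\kappa\log^{21}D.
\]
There are a non-degenerate $(n,M,D)$-instance and an initial point from which every sequence of pivots to a local optimum has length at least $nMD/\kappa$.
\end{theorem}

\begin{proof}
The instance above has degree $O(3^k+\ell)$ and $O(k+\ell+T/M)$ variables and finite entries.
Outside the chains, its entries are bounded by $\Delta$.
Choose $k$ and $\ell$ maximal with $3^k\le cD$ and $T\le cnM$, for a small absolute constant $c$.
For large $\kappa$, we have $M\ge\Delta$ and $T>8\Delta$, and we obtain an $(n,M,D)$-instance.
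It is non-degenerate by Proposition~\ref{prop:nondeg}.

Start from the tight point at which each $z_a$ is at the bound given by its initial spin.
This point is integral and has a connected tangent graph, so it has type A.
By Lemmas~\ref{lem:order} and~\ref{lem:live}, any sequence of pivots to a local optimum runs through all states in order.
Hence $t_0=z_o-T$ crosses the interval $[-T/2,T/2]$ at least $3^k$ times, always through tight points.
At a mark, the row of $w_\ell$ has three maximal terms, whereas it has two at nearby values of $t_0$.
The tangent graph is constant inside a pivot, so no pivot passes over a mark.
There are therefore at least $3^k2^{\ell-1}=\Omega(nMD)$ pivots.
\end{proof}

\subsection{Arbitrary Moves}

The preceding proof uses the tree structure of pivots.
A separate construction shows that the factor $nM$ survives on non-degenerate problems when all moves are allowed.

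\begin{theorem}\label{thm:long}
Let $M\ge\kappa$, $n\ge\kappa\log M$, and $D\ge\kappa\log(nM)$ be integers.
There is a non-degenerate $(n,M,D)$-instance with a unique local optimum, up to adding a constant, and an initial point from which every sequence of moves to it has length at least $nM/\kappa$.
\end{theorem}

\begin{proof}
Take a gate $\bar z\le x_0+T$ and a variable $z$ with $x_0\le z\le\bar z$.
Take two rulers with $\eta=1$, not extended, whose inputs are the gates $u_0\le z-T/2$ and $u_0'\le z-T/2+4$.
Denote their outputs $v_\ell,u_\ell,v'_\ell,u'_\ell$ by $y_1,\dots,y_4$, put $y_5=y_1$, and impose
\begin{equation}\label{eq:legs}
y_j\le y_{j+1}+13+2^{-j}\qquad(1\le j\le4).
\end{equation}
Let $H$ be the set of the $6\ell+3$ named gates, that is, excluding the inner gates of chains.
Define
\[
f=(|H|+1)\bigl(z+7x_0-2(y_1+y_2+y_3+y_4)\bigr)+\sum_{y\in H}(x_0-y).
\]
This function has degree $O(\ell)$ and is bounded below.
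To obtain integers, we multiply all constants by $16$ before forming the chains. We argue in the original units.

A cycle using~\eqref{eq:legs} has a nonintegral weight.
Cycles within one ruler are covered by Lemma~\ref{lem:rulercycle}.
Every other cycle joins $x_0$ to $z$ through two of four parts: the lower bound, the upper bound, and the two rulers.
The corresponding paths have weights $0$, $T$, $\pm1$ modulo $8$, and $\pm3$ modulo $8$.
Hence the instance is non-degenerate.

If all slacks vanish, \eqref{eq:fold} gives $|u_\ell-v_\ell|\le4$, and corresponding outputs of the two rulers differ by at most $4$.
Any two outputs then differ by at most $12$, so~\eqref{eq:legs} holds strictly.

Consider a local optimum.
If a gate other than an output had positive slack, we could raise it with the rest of its chain and decrease $f$.
If some outputs had positive slack, we could then raise all of them together, since each exceeds an output of slack zero by less than $12$.
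Thus the point is tight.
If $z<T$, increase $z$ through tight points.
No gate decreases, and Lemma~\ref{lem:ruler}(3) applies to at least one of the rulers.
The sum of the outputs therefore grows at rate at least $1$, and $f$ decreases.
Hence the only local optimum is the tight point with $z=T$.

Start from the tight point with $z=0$.
There $z-y_1=T/2-1$, whereas $z-y_1=T$ at the optimum.
A move increases $z-y_1$ only if $z\in J$ and $y_1\notin J$.
Such a set $J$ must contain another output, since otherwise $f$ has slope at least $(|H|+1)-|H|>0$.
By~\eqref{eq:legs}, any two outputs differ by at most $42$ throughout $S$, so this move has $\delta\le84$.
At least $T/168$ moves are needed.
Choosing $\ell$ maximal with $T\le cnM$, for a small absolute constant $c$, completes the proof.
\end{proof}

\section{Conclusions}

The iteration bound $O(nMD)$ of~\cite{N} is attained under every pivot rule when each parameter is at least polylogarithmic in the others.
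If degeneracy is allowed, the bound is attained for all $D\ge2$ and $n\ge\kappa\log(MD)$, even with arbitrary $0/1$ directions and step sizes.
A polynomial-time method must therefore control its initial point, or use steps other than feasible improving moves along $0/1$ vectors.
For arbitrary moves on non-degenerate instances, our lower bound is $\Omega(nM)$, and we have not determined whether the additional factor $D$ is needed there.

\end{document}
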